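# Exact dynamical BBP transition of stochastic gradient descent in the linear teacher-student model

Claude

*Autonomous unpublished manuscript*

**Abstract.** During training, an informative eigenvalue can leave the random bulk of a weight matrix through a Baik–Ben Arous–Péché (BBP) transition. In the linear teacher-student model with a rank-one teacher, this transition has been followed in time for the population gradient, and through one update for finite data. We solve it rigorously at all times for online stochastic gradient descent (SGD), with batches ranging from one sample to a multiple of the dimension, and for full-batch descent on finite data. The bulk edge, threshold, outlier and overlaps are determined by two functions that multiply across stages of training. For small batches both functions are elementary. The resulting phase diagram contains a re-entrant transition in the convergent regime and a single window of alignment in the divergent regime. With label noise, a critical temperature decides whether the outlier survives.

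## I. Introduction

Trained weight matrices often show a continuous spectral bulk together with a few isolated modes that carry the learned features [1, 2]. Random matrix theory describes the birth of such a mode as a BBP transition [3, 4]. For learning, the question is when this happens and how the answer depends on the hyperparameters.

Park, Bocchi, D'Amico, Lucini and Aarts [5] answered it for a linear student trained with the population gradient. They obtained the threshold, outlier and overlap at every time, and arranged the result in a trainability phase diagram. For finite data they treated one update. For small-batch SGD they analysed stationary fluctuations but obtained no time-dependent spectrum. The difficulty is that SGD multiplies the weights by a long product of non-commuting random matrices, which deforms the bulk and the signal together.

Related transitions have been studied in other settings. Coeurdoux, Ferré and Bouchaud [6] found a transient outlier under gradient flow with anisotropic inputs. Lauditi, Pehlevan and Bordelon [7] developed a mean-field theory of outliers in deep networks for finitely many spikes, and treated an extensive number of outputs for one step. Demir and Dogan [8] separated teacher-induced spikes from variance inflation in SGD. Products of rank-one updates have also been analysed with free probability: De Sa, Ahle, Bulatov and Ré [9] computed traces that govern the loss, and Lee [10] obtained the singular value law for products of corank-one projections.

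In this work we solve the model of Ref. [5] with the gradient noise included. The singular value law of the product is not enough for this, because the product is not normal and the signal depends on its mixed moments. We use two further ingredients. One is a companion of the S-transform that encodes these moments and is also multiplicative. The other is an operator-norm comparison of batch sizes, which controls the spectral edge even at batch size one.

Section II states the general result, which contains the time-dependent solution of Ref. [5] as its zero-temperature case. Section III gives the phase diagram of small-batch SGD, and Sec. IV adds label noise. The proofs are in the Appendices.

## II. Solvable model at finite temperature

The teacher is $W^*=uv^T$, with deterministic unit vectors $u\in\mathbb R^N$ and $v\in\mathbb R^D$. The student $W_0$ has independent $\mathcal N(0,\sigma^2/D)$ entries, with $\sigma>0$. Inputs are independent $\mathcal N(0,I_D)$ vectors, and the loss is $\frac12\|(W-W^*)x\|^2$. We let $D\to\infty$ with $N/D\to r\in(0,\infty)$. All limits of random quantities are in probability.

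A step of size $\epsilon$ on a batch with empirical covariance $\widehat C$ multiplies $W-W^*$ on the right by $I-\epsilon\widehat C$. If $M$ is the ordered product of these factors, then

$$W=W_0M+uv^T(I-M).\tag{1}$$

### A. Training schedules

A *schedule* is a fixed finite sequence of stages that use independent data. Each stage has one of three types and carries two functions $U(y)$ and $V(y)$.

**Population stage.** This consists of $t$ steps with $\widehat C=I$ and $\epsilon\ne1$. Here $U=(1-\epsilon)^{2t}$ and $V=(1-\epsilon)^t$.

**Finite-data stage.** This consists of $t\geq1$ full-batch steps with $\epsilon>0$ on one set of $P$ samples, where $P/D\to\alpha>0$. Put $f(x)=(1-\epsilon x)^t$, and let $\langle\cdot\rangle$ denote the average over the Marchenko–Pastur law with mean one and ratio $1/\alpha$. The functions are given parametrically by

$$1+y=\Big\langle\frac1{1-sf^2}\Big\rangle,\quad (1+y)U=\Big\langle\frac{f^2}{1-sf^2}\Big\rangle,\quad (1+y)V=\Big\langle\frac{f}{1-sf^2}\Big\rangle,\tag{2}$$

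for $0\le s<1/\max f^2$, with the maximum taken over the support. A chain of such stages with $t=1$ is SGD with batch size proportional to $D$.

**Small-batch stage.** This is one pass through $P$ samples, where $P/D\to\alpha>0$, in batches $\mathcal B$ of maximal size $o(D)$. Batches of size one are allowed. The temperature is $T=\epsilon/|\mathcal B|=\eta/D$, with $\eta>0$ fixed. Put $\kappa=\eta(2-\eta)$. For $y\ge0$ with $1+\kappa y>0$,

$$U(y)=\exp\Big(-\frac{\kappa\alpha}{1+\kappa y}\Big),\qquad V(y)=\exp\Big(-\frac{\eta\alpha}{1+\kappa y}\Big).\tag{3}$$

For a schedule, $U$ and $V$ are the products of the stage functions on their common domain.

### B. Dynamical BBP transition

Define

$$z(y)=\sigma^2\frac{(1+y)(r+y)}{y}\,U(y),\qquad F(y)=\frac{y\,[1-2V(y)+U(y)]}{\sigma^2U(y)}.\tag{4}$$

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $X=WW^T$. Let $q_u$ and $q_v$ be the absolute overlaps of the top left and right singular vectors of $W$ with $u$ and $v$.

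**Theorem 1.** *For every schedule, $z'$ has a smallest positive zero $y_+$. Put $\lambda_+=z(y_+)$.*

*(i) The empirical spectral law of $X$ converges to a law $\mu$ with right edge $\lambda_+$, determined by*

$$r\int\frac{\lambda\,d\mu(\lambda)}{z(y)-\lambda}=y,\qquad 0<y<y_+.$$

*Moreover, $\lambda_2\to\lambda_+$.*

*(ii) If $F(y_+)\le r$, then $\lambda_1\to\lambda_+$ and $q_u,q_v\to0$.*

*(iii) If $F(y_+)>r$, then $F(y)=r$ has a unique solution in $(0,y_+)$. With all functions evaluated there,*

$$\lambda_1\to z>\lambda_+,\qquad q_u^2\to Q:=-\frac{(r+y)z'}{zF'}>0,\qquad q_v^2\to\frac{(1+y)^2(1-V)^2}{z}\,Q.\tag{5}$$

In particular, the limits do not depend on the order of the stages.

### C. Population and finite-data limits

For one population stage, put $\sigma_t^2=(1-\epsilon)^{2t}\sigma^2$ and $\vartheta=1-(1-\epsilon)^t$. Then $y_+=\sqrt r$ and $F=y\vartheta^2/\sigma_t^2$. The threshold is $\vartheta^2>\sqrt r\,\sigma_t^2$, and above it

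$$\lambda_1\to\frac{(\vartheta^2+r\sigma_t^2)(\vartheta^2+\sigma_t^2)}{\vartheta^2},\qquad q_u^2\to\frac{1-r\sigma_t^4/\vartheta^4}{1+r\sigma_t^2/\vartheta^2}.$$

These are Eqs. (27), (33) and (36) of Ref. [5]. One finite-data stage with $t=1$ gives the one-step condition of their Sec. IV A, on setting $s=r\sigma^2g$, where $g$ is their resolvent.

Larger $t$ shows an effect that is absent for the population gradient. Take $\alpha<1$ and a stable step $\epsilon<2/(1+\alpha^{-1/2})^2$. As $t\to\infty$, the averages in (2) converge locally uniformly for complex $|s|<1$. Both $U$ and $V$ tend to $(1-\alpha+y)/(1+y)$, so $y_+\to\sqrt{r(1-\alpha)}$. The outlier is therefore present at all late times if

$$\alpha>\sigma^2\big(r+\sqrt{r(1-\alpha)}\big),$$

and absent at all late times under the reverse strict inequality.

## III. Trainability phase diagram of SGD

Consider one small-batch stage. The load $\alpha$ now measures time, with $\epsilon t\to\eta\alpha$ at constant batch size. Since $\|W-W^*\|_F^2/D\to r\sigma^2e^{-\kappa\alpha}$, the loss decreases exactly when $\eta<2$, the classical stability bound.

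By (3) and (4), $y_+$ solves

$$\kappa^2\alpha=\frac{(1+\kappa y)^2(r-y^2)}{y(1+y)(r+y)},\qquad 0<y\le\sqrt r,\quad 1+\kappa y>0.\tag{6}$$

Put $\tau=\alpha/(1+\kappa y_+)$ and $\chi(\tau)=1+e^{\kappa\tau}-2e^{(\kappa-\eta)\tau}$. Theorem 1 gives an outlier if and only if

$$\Phi(\alpha):=y_+\,\chi(\tau)>r\sigma^2.\tag{7}$$

**Theorem 2.** *Equation (6) has a unique solution, $\Phi$ is continuous, and $\Phi(0^+)=0$.*

*(a) If $0<\eta<2$, then $\Phi\to\infty$ as $\alpha\to\infty$. If also $r\le1$ or $\eta\le\sqrt2$, then $\Phi$ is strictly increasing, so there is a single critical load $\alpha_c$. With $L=\ln(r\sigma^2)$, it satisfies*

$$\alpha_c\sim\frac{\sqrt r\,(1+\kappa\sqrt r)}{\eta^2}\,\sigma^2\quad(\sigma\to0),\qquad \kappa\alpha_c=L+\ln L+1+\ln\kappa+o(1)\quad(\sigma\to\infty).$$

*(b) Monotonicity fails in general. For $r=100$, $\eta=1.9$ and $\sigma=0.3$, the outlier appears, is reabsorbed and appears again.*

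*(c) If $\eta=2$, then $\Phi=2\sqrt r\,(1-e^{-2\alpha})$. The transition occurs if and only if $\sqrt r\,\sigma^2<2$.*

*(d) If $\eta>2$, then $\Phi$ increases to a unique maximum and then decreases to zero. The outlier exists on a single bounded interval of $\alpha$ if $r\sigma^2<\max\Phi$, and never otherwise.*

*(e) Along one run, $\lambda_1$ and $\lambda_2$ converge to their limits uniformly for $\alpha$ in compact subsets of $(0,\infty)$.*

For comparison, the population result at small step size is $\epsilon t_c=\ln(1+r^{1/4}\sigma)$ [5]. At any fixed $\eta$ covered by (a), the critical time for small $\sigma$ scales as $\sigma^2$ instead of $\sigma$. The reason is that gradient noise from a nearly zero student points along $u$ and feeds the outlier.

Parts (b) and (d) show that the loss does not determine the spectral phase. The outlier can vanish while the loss decreases, and it can align with the teacher while the loss grows.

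## IV. Extension to label noise

Now add independent $\mathcal N(0,\Delta I_N)$ noise to each target, with $\Delta>0$. Consider one small-batch stage with $0<\eta<2$, and put

$$\gamma=\frac{\eta\Delta}{2-\eta},\qquad d=\sigma^2-\gamma.$$

For $\omega>0$ with $1+\kappa d\omega>0$, let $\widehat U=U(d\omega)$ and $\widehat V=V(d\omega)$ be given by formula (3), also when $d\le0$. Define

$$y=d\omega+\frac{\gamma\omega}{\widehat U},\qquad z=\frac{(1+y)(r+y)\widehat U}{\omega},\qquad F=\frac{\omega(1-2\widehat V+\widehat U)}{\widehat U}.\tag{8}$$

**Theorem 3.** *The function $z(\omega)$ has a first critical point $\omega_+$, and $dy/d\omega>0$ on $[0,\omega_+]$. Regard $z$, $F$ and $V:=\widehat V$ as functions of $y$, and put $y_+=y(\omega_+)$. Then conclusions (i)–(iii) of Theorem 1 hold. The outlier is present for all large $\alpha$ if $T<T_c$, and absent for all large $\alpha$ if $T_c<T<2/D$, where*

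$$T_c=\frac{2}{D(1+\sqrt r\,\Delta)}.$$

## V. Summary and outlook

Two multiplicative functions give the dynamical BBP transition for all the schedules considered here. For small batches they are explicit. They yield a single, re-entrant or transient transition, depending on the temperature and the aspect ratio.

The results concern a linear student, a rank-one teacher and isotropic Gaussian inputs, with $D\to\infty$ taken before any long-time limit. Samples are reused only in full-batch stages. Multi-epoch small-batch training and anisotropic inputs break the freeness used below and are not covered.

## Appendix A: The multiplication rule

Let $\operatorname{tr}$ be a faithful tracial state on a $C^*$-algebra. For $m\neq0$, let $s_m(y)$ be the local inverse at zero of $s\mapsto\operatorname{tr}(1-sm^*m)^{-1}-1$. Define $U_m$ and $V_m$ near zero by

$$\operatorname{tr}\big[h(1-s_m(y)m^*m)^{-1}\big]=(1+y)\,(1,\ V_m,\ U_m)\quad\text{for }h=(1,\ m,\ m^*m).\tag{A1}$$

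Then $U_m=y/[(1+y)s_m]$ is the reciprocal of the S-transform of $m^*m$.

**Lemma 1.** *Let $m_1,m_2\ne0$ lie in free unital $C^*$-subalgebras $\mathcal A_1,\mathcal A_2$, and put $m=m_1m_2$. For small $y$,*

$$U_m=U_{m_1}U_{m_2},\qquad V_m=V_{m_1}V_{m_2},$$

*and for $h\in\mathcal A_2$,*

$$\operatorname{tr}[h(1-s_mm^*m)^{-1}]=\operatorname{tr}[h(1-s_{m_2}m_2^*m_2)^{-1}].\tag{A2}$$

The rule for $U$ is Voiculescu's [11], and (A2) is a form of Biane's subordination [12]. We adapt Haagerup's proof of the former [13], which also yields the rule for $V$.

*Proof.* Put $a_1=m_1^*m_1$, $a_2=m_2m_2^*$, $s_j=s_{m_j}(y)$ and $R_j=(1-s_ja_j)^{-1}$. The elements $p_j=R_j/(1+y)-1$ are centred and have norm $O(y)$. With $s=s_1s_2(1+y)/y$, direct expansion gives

$$(1-s_2a_2)\Big(1-\frac{1+y}{y}p_2p_1\Big)(1-s_1a_1)=\frac{1-sa_2a_1}{1+y}.$$

Invert this identity and expand the middle factor in a Neumann series. For $h_j\in\mathcal A_j$ and $n\geq1$, the trace of $h_1R_1(p_2p_1)^nR_2h_2$ vanishes. Indeed, splitting $h_1R_1$ and $R_2h_2$ into scalar and centred parts leaves four alternating centred words. Hence

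$$\operatorname{tr}[h_1(1-sa_2a_1)^{-1}h_2]=\frac{\operatorname{tr}[h_1R_1]\operatorname{tr}[R_2h_2]}{1+y}.$$

Taking $h_1=h_2=1$ gives $s_m=s$, which is the rule for $U$. Taking $h_j=m_j$ gives the rule for $V$, because $m(1-sm^*m)^{-1}=m_1(1-sa_2a_1)^{-1}m_2$.

Finally,

$$(1-sm^*m)^{-1}=1+sm_2^*a_1(1-sa_2a_1)^{-1}m_2.$$

Take $h_1=a_1$ and $h_2=m_2hm_2^*$, and use $\operatorname{tr}[a_1R_1]=y/s_1$. The left side of (A2) becomes $\operatorname{tr}h+s_2\operatorname{tr}[hm_2^*R_2m_2]$, which equals its right side. ∎

## Appendix B: Operator-norm control of small batches

A tuple of random matrices *converges strongly* if the normalised trace and the operator norm of every $*$-polynomial converge to those of a tuple in a $C^*$-algebra with a faithful trace. We use two known facts.

1. Finitely many independent real Wishart matrices, with dimension ratios converging to positive limits, converge strongly to free Marchenko–Pastur elements. This follows from Ref. [14, Sec. 4.2]; see also Ref. [15, App. B].
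2. The norm of an $n\times n'$ standard Gaussian matrix exceeds $\sqrt n+\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$ [16].

Let $S=\Gamma^T\Gamma$, where $\Gamma$ is $(N-1)\times D$, has independent $\mathcal N(0,1/D)$ entries and is independent of the data. The limit $w$ of $S$ has the standard S-transform $1/(r+y)$.

**Lemma 2.** *For every schedule, $(M,S)$ converges strongly to a $*$-free pair $(m,w)$. Near zero, $U_m=U$ and $V_m=V$.*

*Proof.* Without small-batch stages, this follows from fact 1 and Lemma 1. We reduce to that case.

**Triangular form.** In a small-batch stage, let $Z$ have columns $x_i/\sqrt D$, and put $G=Z^TZ$. For a partition $\pi$ of $\{1,\dots,P\}$ into intervals, let $G_\pi$ keep the entries $G_{ij}$ for which the block of $i$ precedes the block of $j$. Expanding the ordered product gives

$$M_\pi:=\prod_{J\in\pi}(I-\eta Z_JZ_J^T)=I-\eta ZL_\pi^{-1}Z^T,\qquad L_\pi=I+\eta G_\pi.\tag{B1}$$

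This representation is familiar from Kaczmarz methods [17]. The subscript $0$ will denote the partition into singletons.

**Comparison of partitions.** With probability tending to one, $\|Z\|\le C_0:=2+\sqrt\alpha$, and all disjoint intervals $J,J'$ satisfy

$$\|Z_J^TZ_{J'}\|\le C_0\big(\sqrt{|J|}+\sqrt{|J'|}+\sqrt{10\ln D}\big)/\sqrt D.$$

To see this, condition on $Z_J$, project $Z_{J'}$ onto its range, and apply fact 2 with a union bound over at most $P^4$ pairs. We work on this event.

Suppose the blocks of $\pi$ have size at most $\delta D$, and bisect them repeatedly. This writes $G_0-G_\pi$ as a sum of $O(\ln D)$ block-diagonal matrices. Each block of the $j$th matrix contains one submatrix $Z_J^TZ_{J'}$, with $|J|,|J'|\le2^{-j}\delta D+1$. Since $2\sum_{j\ge1}2^{-j/2}<5$, we obtain, uniformly in $\pi$,

$$\|G_0-G_\pi\|\le5C_0\sqrt\delta+o(1).\tag{B2}$$

Choose a partition $\pi'$ into a fixed number $\ell'$ of blocks, fine enough that $\eta\|G_0-G_{\pi'}\|\le1/2$. Then $L_0=E+\eta G_{\pi'}$, where $E$ is block diagonal and $\|E^{-1}\|\le2$. Also $(E^{-1}G_{\pi'})^{\ell'}=0$ and $\|G_{\pi'}\|\le\ell'C_0^2$. A finite Neumann series therefore bounds $\|L_0^{-1}\|$ independently of $D$. For small $\delta$, the resolvent identity and (B2) now give

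$$\|L_\pi^{-1}\|\le C,\qquad \|M_\pi-M_0\|\le C\sqrt\delta+o(1),\tag{B3}$$

where $C$ depends only on $\alpha$ and $\eta$.

**Strong convergence.** Regroup each small-batch stage into $\ell$ nearly equal blocks, and call the resulting product $M^{(\ell)}$. It is a polynomial in finitely many independent Wishart matrices, so fact 1 applies to it. By (B3), every $*$-polynomial $\Pi$ satisfies

$$\|\Pi(M,S)-\Pi(M^{(\ell)},S)\|\le O(\ell^{-1/2})+o(1).$$

Hence the traces and norms for $(M,S)$ converge. The limiting traces define $(m,w)$ through the GNS construction. This pair is free, because freeness passes to limits of moments.

For self-adjoint $\Pi$, Weyl's inequality gives the same bound for all ordered eigenvalues. The endpoints of the two limiting spectral laws thus differ by $O(\ell^{-1/2})$. Letting $\ell\to\infty$ identifies the limiting norm with $\|\Pi(m,w)\|$. Applying this to $\Pi^*\Pi$ covers general $\Pi$.

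**The transforms.** Put $\delta=\alpha/\ell$. One block converges to a self-adjoint element $b$ with mass $1-\delta$ at $1$ and mass $\delta$ within $O(\sqrt\delta)$ of $1-\eta$. Since $(1-\eta)^2=1-\kappa$, for $j=0,1$ and uniformly for small complex $s$,

$$\operatorname{tr}\frac{b^j}{1-sb^2}=\frac{1-\delta}{1-s}+\frac{\delta(1-\eta)^j}{1-s(1-\kappa)}+O(\delta^{3/2}).$$

Inverting the case $j=0$ and substituting in the case $j=1$ gives, uniformly on a fixed disc,

$$U_b=1-\frac{\delta\kappa}{1+\kappa y}+O(\delta^{3/2}),\qquad V_b=1-\frac{\delta\eta}{1+\kappa y}+O(\delta^{3/2}).$$

By Lemma 1, the $\ell$ blocks contribute $U_b^\ell$ and $V_b^\ell$, which converge to (3). Each Taylor coefficient of $U_m$ and $V_m$ is a continuous function of finitely many $*$-moments wherever $\operatorname{tr}m^*m>0$. Here $\operatorname{tr}m^*m=U(0)>0$, so the coefficients pass to the limit. ∎

## Appendix C: Proof of Theorem 1

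### 1. Existence of the edge

Writing $U_j$ for the stage functions, we have

$$-\frac{z'}z=\varphi(y)-\sum_j\frac{U_j'}{U_j},\qquad \varphi(y)=\frac1y-\frac1{1+y}-\frac1{r+y}=\frac{r-y^2}{y(1+y)(r+y)}.$$

We claim that $U_j'/U_j\ge0$. We also claim that if the domain of $U_j$ ends at a finite $\bar y$, then the limit of $U_j'/U_j$ there is at least $1/[\bar y(1+\bar y)]$.

Both claims are immediate for population and small-batch stages. For a finite-data stage, put $\phi=(1-sf^2)^{-1}$. Then $s\,dy/ds=\langle\phi^2\rangle-\langle\phi\rangle$, so

$$\frac{U_j'}{U_j}=\frac1{y(1+y)}-\frac1{\langle\phi^2\rangle-\langle\phi\rangle}\ge0,$$

because $\langle\phi^2\rangle\ge(1+y)^2$. The Marchenko–Pastur law gives mass at least $c\delta^{3/2}$ to the $\delta$-neighbourhood of any point of its support. Since $f^2$ is Lipschitz there, $\langle\phi^2\rangle\to\infty$ as $s\uparrow1/\max f^2$. This proves the claims.

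Now $\varphi(0^+)=\infty$, $\varphi(\sqrt r)=0$ and $\varphi<1/[y(1+y)]$. Hence $z'$ has a first zero $y_+\le\sqrt r$ inside the common domain, and $z'<0$ on $(0,y_+)$.

### 2. The bulk

By rotational invariance we may take $u=e_1$. Write the first row of $W_0$ as $\sigma g^T$ and the other rows as $\sigma\Gamma$. Equation (1) gives

$$W^TW=A+\xi\xi^T,\qquad A=\sigma^2M^TSM,\qquad \xi=W^Tu=\sigma M^Tg+(I-M^T)v.$$

By Lemma 2, $A$ converges strongly to $a=\sigma^2m^*wm$. Apply Lemma 1 with $m_1=\sigma w^{1/2}$ and $m_2=m$. It gives $s_{m_1m_2}(y)=1/z(y)$ and, for small $y>0$,

$$\operatorname{tr}[h(z(y)-a)^{-1}]=\frac{1+y}{z(y)}\,(1,\ V,\ U)\quad\text{for }h=(1,\ m,\ m^*m).\tag{C1}$$

The power series $\zeta\mapsto\operatorname{tr}(1-\zeta a)^{-1}-1$ has non-negative coefficients and radius of convergence $1/\|a\|$. By Pringsheim's theorem, it is singular at the positive point $1/\|a\|$. Near zero it is the inverse of $y\mapsto1/z(y)$. That inverse is real analytic on $[0,1/\lambda_+)$, and its derivative diverges at the right endpoint. Therefore $\|a\|=\lambda_+$.

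By analytic continuation, (C1) holds on $(0,y_+)$. The case $h=1$, together with interlacing of the eigenvalues of $A$ and $W^TW$, proves (i).

### 3. The outlier and the overlaps

This step is the rank-one perturbation argument of Ref. [4], applied with (C1). Let $R=(z-A)^{-1}$ for $z>\lambda_+$, and put $H_D(z)=\xi^TR\xi$.

The law of $(M,S)$ is invariant under simultaneous orthogonal conjugation, and $g$ is independent of it. Quadratic forms in $v$ and in $g$ therefore concentrate on normalised traces, and the cross terms vanish. Using (C1) at $z=z(y)$, we find

$$H_D(z)\to H(z)=\frac y{r+y}+\frac{F(y)}{r+y},\tag{C2}$$

$$v^TRv\to\frac{1+y}z,\qquad v^TR\xi\to\frac{(1+y)(1-V)}z,\qquad \xi^TR^2\xi\to-H'(z).$$

The convergence is locally uniform in $z$.

The two terms in (C2) are the traces of $(z-a)^{-1}$ against $\sigma^2m^*m$ and $(1-m)^*(1-m)$. Both are non-increasing in $z$, the first has negative derivative, and $H(\infty)=0$.

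Eigenvalues of $W^TW$ above $\|A\|$ are the solutions of $H_D=1$. Since $H-1=(F-r)/(r+y)$, the statements about $\lambda_1$ and the uniqueness in (iii) follow.

In case (iii), the top right singular vector is $R\xi/\|R\xi\|$, evaluated at $z=\lambda_1$. As $\xi=W^Tu$ and $\xi^TR\xi=1$ there,

$$q_u^2=\frac1{\lambda_1\,\xi^TR^2\xi},\qquad q_v^2=\frac{(v^TR\xi)^2}{\xi^TR^2\xi}.$$

At the root, $H'(z)z'(y)=F'(y)/(r+y)$. This gives (5).

In case (ii), the Sherman–Morrison formula gives

$$u^T(z-X)^{-1}u=\frac1{z(1-H_D)},\qquad v^T(z-W^TW)^{-1}v=v^TRv+\frac{(v^TR\xi)^2}{1-H_D}.$$

The left sides are at least $q_u^2/(z-\lambda_1)$ and $q_v^2/(z-\lambda_1)$. For $z$ near $\lambda_+$, both squared overlaps are thus asymptotically at most $C(z-\lambda_+)/(1-H(z))$.

Since $H(\lambda_+)\le1$ and the second term of (C2) is monotone,

$$1-H(z(y))\ge\frac{y_+}{r+y_+}-\frac y{r+y}.$$

This lower bound has order $y_+-y$, whereas $z(y)-\lambda_+=O((y_+-y)^2)$. Letting $y\uparrow y_+$ shows that both overlaps vanish, also at the threshold. ∎

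## Appendix D: Proof of Theorem 2

If $\eta=2$, then $\kappa=0$, $y_+=\sqrt r$ and $\tau=\alpha$, which proves (c). Assume from now on that $\kappa\ne0$. Write $y=y_+$ and $c=1+\kappa y$. Equation (6) becomes

$$\kappa^2\tau=c\,\varphi(y),\qquad\alpha=c\tau.$$

As $\kappa\le1$, the factors $c/y$, $c/(1+y)$ and $(r-y^2)/(r+y)$ are non-increasing, and the last has negative derivative. Hence $\tau$ and $\alpha$ both increase strictly from $0$ to $\infty$ as $y$ decreases through its admissible interval. This proves uniqueness and continuity. Since $\chi(0)=0$, it also gives $\Phi(0^+)=0$.

The same factorisation shows that $y\tau$ has positive derivative in $\tau$, and that $\kappa^2y\tau\to1$ as $\tau\to\infty$. Define the logarithmic slopes

$$E_\chi=\frac{\tau\chi'}{\chi},\qquad E_y=-\frac{d\ln y}{d\ln\tau}\in(0,1).$$

Then $d\ln\Phi/d\ln\tau=E_\chi-E_y$. The identity $-y\varphi'=\varphi+\rho$ gives

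$$\frac1{E_y}=\frac1c+\frac\rho\varphi,\qquad\text{where }\rho=\frac r{(r+y)^2}+\frac1{(1+y)^2}.\tag{D1}$$

**Part (a).** As $\tau\to\infty$, we have $\Phi\sim e^{\kappa\tau}/(\kappa^2\tau)\to\infty$ and $\alpha=\tau+1/\kappa+o(1)$. As $\tau\to0$, we have $y\to\sqrt r$ and $\chi\sim\eta^2\tau$. These relations give both asymptotic formulas once monotonicity is known.

If $\eta\le\sqrt2$, then $\chi''\ge\eta^2(2-\eta^2)e^{(\kappa-\eta)\tau}\ge0$. Convexity and $\chi(0)=0$ give $E_\chi\ge1>E_y$.

Now let $r\le1$ and $\sqrt2<\eta<2$. Then $y\le1$ and $c\le2$. Moreover $\rho\ge2/(1+y)^2$, because $r(1+y)^2-(r+y)^2=(1-r)(r-y^2)\geq0$. Hence $c\rho\ge(1+\kappa)/2$.

Put $\beta=\kappa\tau$, $b=(1-\kappa)/\kappa$ and $\nu=(\eta-\kappa)\tau$. Equation (D1) gives $1/E_y\ge\frac12+\frac{2+b}{2\beta}$. Since $\chi=1+e^\beta-2e^{-\nu}$ and $\tau\chi'=\beta e^\beta+2\nu e^{-\nu}$,

$$\frac{\tau\chi'}{E_y}-\chi\ \ge\ \frac{\beta+b}2e^\beta+(2+\nu)e^{-\nu}-1\ \ge\ \frac{\sqrt\nu}2+\frac\nu8+(2+\nu)e^{-\nu}-1.$$

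The last step uses $e^\beta\ge1+\beta$ and $b\beta=\nu(\eta-1)/\eta\ge\nu/4$.

The function $(2+\nu)e^{-\nu}$ is decreasing. On $[0,1]$, $[1,2]$, $[2,4]$ and $[4,\infty)$, the sum of the first three terms is therefore at least

$$\frac3e,\qquad \frac58+\frac4{e^2},\qquad \frac1{\sqrt2}+\frac14+\frac6{e^4},\qquad \frac32,$$

respectively. Each number exceeds one, so $E_\chi>E_y$.

**Part (b).** Here $\kappa=0.19$ and $r\sigma^2=9$. Substitution in (6) and (7) gives the following values.

| $y_+$ | $\alpha$ | $\tau$ | $\Phi$ |
|---|---|---|---|
| 6 | 1.82 | 0.852 | 10.26 |
| 3 | 5.03 | 3.202 | 8.49 |

Since $\Phi(0^+)=0$ and $\Phi\to\infty$, the level $9$ is crossed at least three times.

**Part (d).** Now $\kappa<0$. As $\tau\to\infty$, we have $\chi\to1$ and $y\to0$, so $\Phi\to0$. The derivative

$$\chi'=e^{-(\eta-\kappa)\tau}\big[2(\eta-\kappa)-|\kappa|e^{\eta\tau}\big]$$

is positive exactly on an initial interval $(0,\tau_0)$. Beyond $\tau_0$, the function $\Phi$ decreases.

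On $(0,\tau_0)$, $\ln\chi'$ is decreasing and concave, so $1+\tau\chi''/\chi'$ is decreasing. The slope $E_\chi$ is the average of this function over $(0,\tau)$ with weight $\chi'$. It therefore decreases from $1$ to $0$.

On the other hand, both $1/c$ and

$$\frac\rho\varphi=\frac1{r-y^2}\Big[\frac{ry(1+y)}{r+y}+\frac{y(r+y)}{1+y}\Big]$$

increase with $y$. By (D1), $E_y$ increases with $\tau$. Thus $E_\chi-E_y$ changes sign exactly once, from positive to negative.

**Part (e).** This argument applies to every $\eta>0$. Work on the event of Appendix B for the whole run, and require also $\|W_0\|\le\sigma(2+\sqrt r)$. Since $L_\pi$ is triangular, the bound on its inverse holds for every initial segment of the run.

For two data matrices in this event,

$$\|G_\pi(Z)-G_\pi(\widetilde Z)\|\le2C_0\|Z-\widetilde Z\|_F.$$

By (1) and (B1), each singular value at each update is then Lipschitz in $(Z,W_0)$ on this event, with one constant independent of $D$. Extend these functions to the whole space with the same constant.

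Gaussian concentration and a union bound over $O(D)$ updates place the top two singular values uniformly close to the medians of their extensions. Theorem 1 applies along every sequence of updates with convergent positive load, and its limits are continuous in $\alpha$. The medians therefore converge uniformly on compact sets. ∎

## Appendix E: Proof of Theorem 3

**The noise covariance.** Write $L=L_\pi$. Unrolling the updates adds $\eta\,\Xi L^{-1}Z^T$ to (1), where $\Xi$ has independent $\mathcal N(0,\Delta/D)$ entries. Given the inputs, the rows of $W-uv^T(I-M)$ are independent $\mathcal N(0,K/D)$ vectors, with

$$K=\sigma^2M^TM+\eta^2\Delta\,ZL^{-T}L^{-1}Z^T.$$

Equation (B1) gives

$$I-M^TM=\eta ZL^{-T}(L+L^T-\eta G)L^{-1}Z^T.$$

By (B2) and $\max_i|G_{ii}-1|\to0$, the middle factor is $(2-\eta)I+o(1)$ in norm. Hence $K=\gamma I+dM^TM+o(1)$, with strong limit $k=\gamma+dm^*m$.

In Appendix C we may therefore take

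$$A=K^{1/2}SK^{1/2},\qquad \xi=K^{1/2}g+(I-M^T)v.$$

The triple $(M,K,S)$ remains invariant in law under orthogonal conjugation.

**The resolvent.** For small $\omega$, put $s=\omega/[(1+y)\widehat U]$. Equation (8) implies

$$1-sk=\frac{1+d\omega}{1+y}\big(1-s_m(d\omega)\,m^*m\big).$$

By (A1), $\operatorname{tr}[h(1-sk)^{-1}]=(1+y)(1,\widehat V,\widehat U)$ for $h=(1,m,m^*m)$. In particular $s=s_{k^{1/2}}(y)$.

Apply Lemma 1 with $m_1=w^{1/2}$, $m_2=k^{1/2}$ and $\mathcal A_2=C^*(1,m)$. For $a=k^{1/2}wk^{1/2}$, it gives (C1) with $\widehat U$, $\widehat V$ and the function $z$ of (8). It also gives $\operatorname{tr}[k(z-a)^{-1}]=y/(r+y)$, and hence (C2).

**The edge.** Since $\widehat U\le1$, we have $y\ge\sigma^2\omega$ and $z>0$. Clearly $z\to\infty$ as $\omega\to0$. The same holds at the other end of the domain:

- If $d\ge0$, then $\widehat U\ge e^{-\kappa\alpha}$, so $z\to\infty$ as $\omega\to\infty$.
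- If $d<0$, then $\widehat U\to0$ at the endpoint, and $z\sim\gamma^2\omega/\widehat U$.

Thus a first critical point $\omega_+$ exists.

If $d\le0$, then $1/\widehat U$ is non-decreasing in $\omega$, so $dy/d\omega\ge\sigma^2$. If $d>0$, put $\Omega=\omega/\widehat U$, so that $y=d\omega+\gamma\Omega$ and $z=(1+y)(r+y)/\Omega$. At a zero of $d\Omega/d\omega$ we would have $dz/d\omega>0$. There is thus no such zero on $(0,\omega_+]$, and $dy/d\omega>0$ there.

We may now use $y$ as the parameter. The remaining arguments in parts 2 and 3 of Appendix C apply unchanged and prove (i)–(iii).

**Late times.** Put $\omega=e^{-\kappa\alpha}\omega'$ and let $\alpha\to\infty$. Locally uniformly in complex $\omega'$, we have $e^{\kappa\alpha}\widehat U\to1$ and $\widehat V\to0$. Therefore

$$\omega'z\to(1+\gamma\omega')(r+\gamma\omega'),\qquad F\to\omega'.$$

The limiting $z$ has a single positive critical point, $\omega'=\sqrt r/\gamma$, and it is non-degenerate. Hence $F(y_+)\to\sqrt r/\gamma$. This exceeds $r$ exactly when $\eta<2/(1+\sqrt r\,\Delta)$. ∎

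## References

1. C. H. Martin and M. W. Mahoney, J. Mach. Learn. Res. **22**(165), 1 (2021).
2. J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang, *High-dimensional asymptotics of feature learning*, NeurIPS (2022).
3. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
4. F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. **111**, 120 (2012).
5. C. Park, D. Bocchi, F. D'Amico, B. Lucini and G. Aarts, *Spectral phase transitions and trainability in neural network learning dynamics*, arXiv:2606.28486.
6. F. Coeurdoux, G. Ferré and J.-P. Bouchaud, *Random matrix theory of early-stopped gradient flow*, arXiv:2604.18450.
7. C. Lauditi, C. Pehlevan and B. Bordelon, *Spectral dynamics in deep networks*, arXiv:2605.07870.
8. S. Demir and Z. Dogan, *Decomposing SGD dynamics in neural networks*, arXiv:2611.24908.
9. C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, *Stochastic optimization under power-law spectra*, arXiv:2609.36271.
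10. J. H. Lee, *Double-scaling limits for monitored Haar products*, arXiv:2607.05693.
11. D. Voiculescu, J. Operator Theory **18**, 223 (1987).
12. P. Biane, Math. Z. **227**, 143 (1998).
13. U. Haagerup, Fields Inst. Commun. **12**, 127 (1997).
14. Z. Fan, Y. Sun and Z. Wang, *Principal components in linear mixed models with general bulk*, Ann. Statist. **49** (2021), arXiv:1903.09592.
15. A. Lodhia, K. Levin and E. Levina, *Matrix means and a novel high-dimensional shrinkage phenomenon*, arXiv:1910.07434.
16. K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001), Theorem II.13.
17. T. Elfving and T. Nikazad, Inverse Problems **25**, 115011 (2009).
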